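# Smooth Graph Networks Are Transferable: Sharp Thresholds Beyond the Cut Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph network is *transferable* if its outputs on large random graphs from the same graphon agree asymptotically. Herbst & Jegelka (2025) proved that higher-order graphon networks are transferable, although they are discontinuous in cut distance, by approximating them with homomorphism densities. We show that symmetry and smoothness alone suffice. Let a function of weighted graph-signals be invariant under relabeling and duplicating nodes, with Hölder smoothness $s$ in the entrywise maximum norm, uniformly in the graph size. If $s>1$, it is automatically continuous in edit distance. If $s>2$, it is transferable on every graphon-signal. Both thresholds are sharp: a Lipschitz Hessian forces transferability, while a Lipschitz gradient does not. The result does not reduce to cut distance continuity. We construct an infinitely smooth model whose large-graph limit is discontinuous in cut distance and which homomorphism densities cannot approximate.

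## 1 Introduction

Graph neural networks (GNNs) are often trained on small graphs and applied to large ones. A basic requirement for this is *transferability*: the output should stabilize on growing samples from a fixed graphon. For message passing and spectral GNNs, this is well understood (Ruiz et al., 2020; Keriven et al., 2020; Levie, 2023).

Higher-order GNNs are more delicate. They need not converge to their value on the graphon (Cai & Wang, 2022). They are continuous in the $L^p$ distances $\delta_p$, but sampled simple graphs generally do not converge in these distances. Herbst & Jegelka (2025) nevertheless proved transferability for every uniform limit of linear combinations of signal-weighted homomorphism densities, including their Invariant Graphon Networks (IWNs). On simple graphs, such a model agrees with a cut distance continuous function. Discussing their experiments, they suggest that $\delta_p$-continuity may itself be enough (their Appendix H).

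General frameworks also start from continuity. Levin et al. (2025) deduce transferability from continuity in a limit space in which the inputs converge, and Levin & Chandrasekaran (2026) study generalization across dimensions through sampling. For simple graphs, the classical criterion is that a parameter is uniformly estimable from samples exactly when it extends continuously in cut distance (Borgs et al., 2008). Applying such a criterion requires proving that the model ignores the noise of the sampled edges, which is usually done from its architecture.

We ask whether this is forced by a property that the chain rule already provides: bounded derivatives with respect to the entries of the input.

**Contributions.** We determine exactly how much smoothness is needed, with no assumption on architecture, tensor order or the graphon.

- Smoothness $s>1$ forces $\delta_1$-continuity and convergence on weighted samples (Corollary 3.3). Smoothness $s=1$ does not (Proposition 3.4).
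- Smoothness $s>2$ forces transferability on simple graphs (Theorem 4.2, our main result). Smoothness $s=2$ does not, and neither does $\delta_p$-continuity (Theorem 4.4).
- Infinite smoothness does not force approximability by homomorphism densities or a cut distance continuous limit (Theorem 5.1). Analyticity does (Proposition 5.2).

## 2 Background

### 2.1 Graphon-Signals and Sampling

A **graphon-signal** $U=(W,f)$ consists of a symmetric measurable $W:[0,1]^2\to[0,1]$ and a measurable $f:[0,1]\to[0,1]$. Other bounded signal ranges reduce to this one by rescaling. Put $\|U\|_1=\|W\|_1+\|f\|_1$. The distances $\delta_p$ and $\delta_\square$ arise from the $L^p$ and cut norms by taking the infimum over measure preserving bijections of $[0,1]$ (Lovász, 2012; Levie, 2023). For a loopless multigraph $F$ on $[k]$ and $\mathbf d\in\mathbb N_0^k$, the **signal-weighted homomorphism density** of Herbst & Jegelka (2025) is
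$$t((F,\mathbf d),U)=\int_{[0,1]^k}\prod_{i}f(z_i)^{d_i}\prod_{ij\in E(F)}W(z_i,z_j)\,dz .$$

Let $E_n$ be the set of subsets of $[n]$ of size one or two. A point $x\in\mathcal X_n:=[0,1]^{E_n}$ is a loopless weighted graph with edge weights $x_{ij}$ and node signals $x_i$. Its step graphon-signal on $n$ equal intervals is $U_x$, with graphon zero on the diagonal blocks. The **blow-up** $x^{(m)}\in\mathcal X_{mn}$ replaces each node by $m$ nonadjacent copies, so that $U_{x^{(m)}}=U_x$.

Draw $X_1,\dots,X_n$ independently and uniformly from $[0,1]$. The weighted sample $\mathbb H_n(U)\in\mathcal X_n$ has entries $W(X_i,X_j)$ and $f(X_i)$. The simple sample $\mathbb G_n(U)$ replaces each edge weight by an independent Bernoulli variable with that mean. If the nodes are numbered in increasing order of $X_i$, then
$$\|U_{\mathbb H_n(U)}-U\|_1\to0\quad\text{in probability.}\tag{1}$$
For step functions this is the law of large numbers. The general case follows because samples of $U$ and $V$ at the same points have expected $L^1$ distance at most $\|U-V\|_1$.

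### 2.2 Models and Smoothness

**Definition 2.1 (Model).** A **model** is a function $\mathcal N:\bigcup_n\mathcal X_n\to\mathbb R$ that is invariant under node permutations and blow-ups. It is **transferable** if, for every $U$ and independent samples,
$$\mathbb E\,|\mathcal N(\mathbb G_n(U))-\mathcal N(\mathbb G_m(U))|\to0\qquad(n,m\to\infty).$$

Every function of unlabeled graphon-signals restricts to a model.

**Definition 2.2 (Smoothness).** Write $s=k+\alpha$ with $k\in\mathbb N_0$ and $\alpha\in(0,1]$. For a finite set $E$ and $\Phi\in C^k([0,1]^E)$, let
$$\|\Phi\|_s=\max\left\{\max_{0\le j\le k}\sup_x\|D^j\Phi(x)\|,\ \sup_{x\ne y}\frac{\|D^k\Phi(x)-D^k\Phi(y)\|}{\|x-y\|_\infty^\alpha}\right\}.$$
Derivatives are normed as multilinear forms on $(\mathbb R^E,\|\cdot\|_\infty)$. A model is **$s$-smooth** if $\sup_n\|\mathcal N|_{\mathcal X_n}\|_s<\infty$.

The values $s=1,2,3$ correspond to a Lipschitz function, gradient and Hessian. The norm $\|\Phi\|_s$ is nondecreasing in $s$. Since the maximum norm dominates every normalized $L^p$ norm, smoothness in any of those norms is a stronger assumption.

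On bounded inputs, averaging layers, entrywise products and entrywise $C^3$ functions have derivative bounds up to order three that do not depend on $n$. Hence IWNs with $C^3$ activations are 3-smooth. This remains true after adding normalized matrix products, softmax attention, or equilibria of smooth maximum-norm contractions.

## 3 Automatic Continuity

Smoothness controls small changes to all entries. Our main tool shows that it also controls large random changes, provided that each individual entry is rarely affected. The changes may be arbitrarily dependent.

**Lemma 3.1 (Rare perturbations).** *Let $\alpha\in(0,1]$, $\eta\in(0,1)$, and let $\Phi:[0,1]^E\to\mathbb R$ satisfy $\|\Phi\|_{1+\alpha}\le1$. Let $x\in[0,1]^E$ be fixed and $Y\in[0,1]^E$ random, with $\mathbb E|Y_e-x_e|\le\eta$ for every $e$. Then*
$$\mathbb E|\Phi(Y)-\Phi(x)|\le\omega(\eta):=C_\alpha\,(\log(1/\eta))^{-\alpha/2},$$
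*where $C_\alpha$ depends only on $\alpha$.*

See Appendix A.1 for the proof. For perturbations with disjoint supports, this is a form of the theorem of Hájek (1998) on smooth functions on $c_0$. The first step of our proof adapts ideas of Wells (1973) and Hájek. Choi et al. (2013) give qualitative extensions to weak sequential continuity on other spaces. We need a uniform bound for arbitrarily overlapping supports, which we obtain from a recursion that replaces $\eta$ by $\eta^{3/2}$.

Random relabelings turn this lemma into a deterministic statement.

**Theorem 3.2 (Equicontinuity).** *Fix $s>1$, a graphon-signal $U$ and $\varepsilon>0$. There is $\eta>0$ with the following property. If $n\ge1/\eta$ and $\Phi:\mathcal X_n\to\mathbb R$ is permutation invariant with $\|\Phi\|_s\le1$, then*
$$\|U_x-U\|_1\le\eta\ \text{ and }\ \|U_y-U\|_1\le\eta\quad\Longrightarrow\quad|\Phi(x)-\Phi(y)|\le\varepsilon .$$

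The difficulty is that a step approximation of $U$ can be inaccurate on entire blocks, where relabeling does not help. The proof (Appendix A.2) uses many scales and removes these errors at a randomly chosen one.

**Corollary 3.3 (Automatic $\delta_1$-continuity).** *For every $s$-smooth model $\mathcal N$ with $s>1$, there is a unique $\delta_1$-continuous function $\overline{\mathcal N}$ on graphon-signals with $\overline{\mathcal N}(U_x)=\mathcal N(x)$ for all $x$. Moreover, $\mathcal N(\mathbb H_n(U))\to\overline{\mathcal N}(U)$ in probability.*

**Proposition 3.4.** *Some 1-smooth model takes the value $(-1)^n$ on the complete graph $K_n$. It therefore diverges on the weighted samples of $W\equiv1$.*

Both statements are proved in Appendix A.3.

## 4 Transferability of Smooth Models

### 4.1 Replacing Edge Noise by Node Variables

Corollary 3.3 does not apply to simple samples, whose independent edge noise prevents convergence in $\delta_1$. With one more derivative, this noise can be replaced by a bounded number of random bits per node.

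**Theorem 4.1 (Replacement of edge noise).** *Let $s>2$ and $\varepsilon>0$. There are $d\in\mathbb N$ and a measurable $g:[0,1]\times\mathbb R\to[0,1]$ with the following property. Given $U=(W,f)$, define $U^\varepsilon$ on the node space $[0,1]\times\{\pm1\}^d\cong[0,1]$ by*
$$W^\varepsilon\big((a,u),(b,v)\big)=g\big(W(a,b),\langle u,v\rangle/\sqrt d\,\big),\qquad f^\varepsilon(a,u)=f(a).$$
*Then, for all $n$, all $U$ and all $\Phi:\mathcal X_n\to\mathbb R$ with $\|\Phi\|_s\le1$,*
$$|\mathbb E\,\Phi(\mathbb G_n(U))-\mathbb E\,\Phi(\mathbb H_n(U^\varepsilon))|\le\varepsilon .$$

The dimension $d$ does not depend on $n$. By contrast, unrestricted tests distinguish dense random geometric graphs from Erdős–Rényi graphs whenever $d\ll n^3$ (Bubeck et al., 2016).

The proof (Appendix B.1) combines Lemma 3.1 with Lindeberg's method, using that the products $u_iu_j$ of independent signs are pairwise independent. Summing small independent vectors, each with limited independence, is an idea from pseudorandomness (Kane, 2011; Chattopadhyay et al., 2019).

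### 4.2 The Sharp Threshold

**Theorem 4.2 (Smoothness forces transferability).** *Every $s$-smooth model $\mathcal N$ with $s>2$ is transferable. More precisely, for every graphon-signal $U$, the limit $\widehat{\mathcal N}(U):=\lim_{\varepsilon\to0}\overline{\mathcal N}(U^\varepsilon)$ exists, and*
$$\mathbb E\,\big|\mathcal N(\mathbb G_n(U))-\widehat{\mathcal N}(U)\big|^2\to0 .$$

See Appendix B.2 for the proof. Homomorphism densities are smooth, and transferability is preserved by uniform limits. Theorem 4.2 thus contains Theorem 5.2 of Herbst & Jegelka (2025), including its application to nonsmooth activations. It also covers node-level outputs (Appendix B.3).

**Corollary 4.3 (Equivariant models).** *Let $s>2$, and let $\mathcal E:\mathcal X_n\to\mathbb R^n$, $n\in\mathbb N$, commute with permutations and blow-ups. Suppose that the norms $\|\cdot\|_s$ of all its output coordinates are uniformly bounded. For $(G_n,\mathbf f_n)\sim\mathbb G_n(U)$, the graph-signals $(G_n,\mathcal E(G_n,\mathbf f_n))$ converge in cut distance, in probability, to a deterministic graphon-signal.*

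The hypothesis $s>2$ cannot be weakened to $s=2$.

**Theorem 4.4 (A Lipschitz gradient is not enough).** *Let $h(\lambda)=\lambda^2\cos(\log|\lambda|)$, with $h(0)=0$. Put $\mathcal N(x)=\operatorname{tr}h(A_x/n)$, where $A_x$ is the adjacency matrix of $x\in\mathcal X_n$. This model is 2-smooth, even with respect to the $L^2$ norm, but it is not transferable on $W\equiv1/2$.*

The proof is in Appendix B.4. The threshold is therefore $s=2$ for every $L^p$ norm with $2\le p\le\infty$. The example is continuous in every $\delta_p$, so $\delta_p$-continuity does not imply transferability.

## 5 Smoothness and Cut Distance

One might expect Theorem 4.2 to hold because smooth models can be approximated by homomorphism densities. This is false.

**Theorem 5.1 (Transferability without cut distance continuity).** *There are a model $\mathcal N$, which is $s$-smooth for every $s$, and simple graphs $G_k$ with zero signal such that*
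$$\delta_\square(G_k,1/2)\to0\qquad\text{and}\qquad\mathcal N(G_k)=\widehat{\mathcal N}(U_{G_k})=(-1)^k .$$
*Consequently, $\mathcal N$ is not a uniform limit of linear combinations of signal-weighted homomorphism densities, and the convergence in Theorem 4.2 is not uniform in $U$.*

The construction (Appendix C.1) recognizes a fixed quasirandom graph by recovering its node labels as the equilibrium of a contraction. Analyticity excludes such behavior.

**Proposition 5.2 (Analytic models).** *Suppose that a model satisfies $\|D^j\mathcal N(x)\|\le C^{j+1}j!$ for all $j$, $n$ and $x\in\mathcal X_n$. Then it is a uniform limit of linear combinations of signal-weighted homomorphism densities.*

The proof (Appendix C.2) follows the graphon Taylor expansions of Diao et al. (2015).

## 6 Conclusion

For functions that are invariant under relabeling and duplicating nodes, smoothness above order one forces convergence on weighted samples. Smoothness above order two forces transferability on simple graphs. Both thresholds are exact, and the resulting class of transferable models is strictly larger than the closure of the span of homomorphism densities.

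Our results concern dense graphs and give no optimal rates. Theorem 5.1 rules out a rate that is uniform in the graphon. The best rate for a fixed stochastic block model remains to be determined.

## References

- C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.
- S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Struct. Algorithms*, 2016.
- C. Cai, Y. Wang. Convergence of invariant graph networks. *ICML*, 2022.
- E. Chattopadhyay, P. Hatami, K. Hosseini, S. Lovett. Pseudorandom generators from polarizing random walks. *Theory Comput.*, 2019.
- Y. S. Choi, P. Hájek, H. J. Lee. Extensions of smooth mappings into biduals and weak continuity. *Adv. Math.*, 2013.
- P. Diao, D. Guillot, A. Khare, B. Rajaratnam. Differential calculus on graphon space. *J. Combin. Theory A*, 2015.
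- Z. Füredi, J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1981.
- P. Hájek. Smooth functions on $c_0$. *Israel J. Math.*, 1998.
- P. Halmos. *Lectures on Ergodic Theory*. 1956.
- D. Herbst, S. Jegelka. Higher-order graphon neural networks: Approximation and cut distance. *ICLR*, 2025.
- D. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*, 2011.
- N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
- R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.
- E. Levin, V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
- E. Levin, Y. Ma, M. Díaz, S. Villar. On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599, 2025.
- L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
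- L. Ruiz, L. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.
- J. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.

# Appendices

## A Automatic Continuity

### A.1 Proof of Lemma 3.1

The gradient of $\Phi$ has $\ell^1$ norm at most one. In particular, $|\Phi(y)-\Phi(y')|\le\|y-y'\|_\infty\le1$.

**Step 1: overlap at most two.** Let $K\ge3$ and $x+h^1,\dots,x+h^K\in[0,1]^E$. Suppose that each coordinate lies in the support of at most two $h^i$. We claim that
$$\Big|\frac1K\sum_i\Phi(x+h^i)-\Phi(x)\Big|\le20(\log K)^{-\alpha/2}.\tag{2}$$

For $t\in[0,1]^K$, define coordinatewise
$$T(t)=x+\max_i t_i(h^i)_+-\max_i t_i(h^i)_-\in[0,1]^E .$$
Then $T(0)=x$ and $T(\mathbf 1_{\{i\}})=x+h^i$. If we increase $t_i$ by $a$ for all $i\in J$, each coordinate of $T(t)$ changes by at most $a$. Only coordinates in $\bigcup_{i\in J}\operatorname{supp}h^i$ can change.

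Let $L=\lfloor\sqrt{\log K}\rfloor$, so that $K\ge L^L+1$. Order $[K]$ uniformly at random as $i_0,\dots,i_{K-1}$. Put $J_0=[K]\setminus\{i_0\}$ and $J_l=\{i_1,\dots,i_{L^{L-l}}\}$ for $1\le l\le L$, and let $J_l'=J_l\cup\{i_0\}$. Consider the two paths
$$t^l=\mathbf 1_{\{i_0\}}+\frac1L\sum_{j=1}^l\mathbf 1_{J_j},\qquad \tilde t^{\,l}=\frac1L\sum_{j=1}^l\mathbf 1_{J'_j},\qquad0\le l\le L .$$
They start at $\mathbf 1_{\{i_0\}}$ and $0$, and they end at the same point.

Condition either path on its own past. The next set, $J_l$ or $J'_l$, is then a uniformly random subset of the previous one, of relative size at most $2/L$. Each coordinate of $T$ therefore changes with conditional probability at most $4/L$, and by at most $1/L$. The gradient at the current point is determined by the past. By Taylor's formula, one step changes the expectation of $\Phi\circ T$ by at most $4L^{-2}+L^{-1-\alpha}$. Summing over the $2L$ steps gives at most $10L^{-\alpha}$, which proves (2).

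**Step 2: arbitrary overlap.** For the fixed function $\Phi$, let $\beta(\eta)$ be the supremum of $|\mathbb E\Phi(Y)-\Phi(x)|$ over all $x$ and $Y$ with $\max_e\mathbb P(Y_e\ne x_e)\le\eta$. Since $\beta(\eta)\le|E|\eta$, we have $\beta(\eta)\to0$ as $\eta\to0$.

Let $\eta\le3^{-4}$ and $K=\lfloor\eta^{-1/4}\rfloor$. Take independent copies $Y^1,\dots,Y^K$ of such a $Y$. Obtain $Z^i$ from $Y^i$ by resetting to $x_e$ every coordinate $e$ at which at least three copies differ from $x$. Step 1 applies to the vectors $Z^i-x$. They are exchangeable, so
$$|\mathbb E\Phi(Z^1)-\Phi(x)|\le20(\log K)^{-\alpha/2}.$$

Now condition on $Y^1$. The event $Z^1_e\ne Y^1_e$ requires two other copies to differ from $x$ at $e$. Its conditional probability is at most $K^2\eta^2\le\eta^{3/2}$. Using $Y^1$ as the base point in the definition of $\beta$, we obtain
$$\beta(\eta)\le C(\log(1/\eta))^{-\alpha/2}+\beta(\eta^{3/2}).$$
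Iteration gives a geometric series with ratio $(3/2)^{-\alpha/2}$ and a remainder that tends to zero. Hence $\beta(\eta)\le C'_\alpha(\log(1/\eta))^{-\alpha/2}$, independently of $E$. For $\eta>3^{-4}$, this is trivial after enlarging $C'_\alpha$.

**Step 3: absolute values.** Suppose that $\mathbb E|Y_e-x_e|\le\eta$ for all $e$. Reset to $x_e$ every coordinate with $|Y_e-x_e|<\sqrt\eta$. This changes $\Phi(Y)$ by at most $\sqrt\eta$ and gives $\mathbb P(Y_e\ne x_e)\le\sqrt\eta$.

Let $B$ be either of the events $\{\Phi(Y)>\Phi(x)\}$ and $\{\Phi(Y)<\Phi(x)\}$. If $\mathbb P(B)\le\eta^{1/4}$, it contributes at most $\eta^{1/4}$ to $\mathbb E|\Phi(Y)-\Phi(x)|$. Otherwise, Step 2 applied conditionally on $B$ bounds its contribution by $\beta(\eta^{1/4})$. ∎

### A.2 Proof of Theorem 3.2

We may assume $s=1+\alpha\le2$. Let $\mu$ give mass $1/n$ to each singleton and $2/n^2$ to each pair in $E_n$. Then $\|U_x-U_y\|_1=\|x-y\|_{L^1(\mu)}$.

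Let $V_q$ be the average of $U$ over the partition into $q$ equal intervals, so that $\|V_q-U\|_1\to0$. Assign node $i\in[n]$ to class $\lceil qi/n\rceil$, and let $b(q)\in\mathcal X_n$ carry the corresponding values of $V_q$. For fixed $q$, we have $\|U_{b(q)}-V_q\|_1\to0$ as $n\to\infty$. The group $\Gamma_q$ of permutations preserving each class fixes $b(q)$. If $n\ge4q$, each of its orbits on $E_n$ has measure at least $1/(4q^2)$.

Fix $K\ge3$ and put $\theta=1/K$. Choose $q_1<\dots<q_K$ successively such that $\|V_{q_{k+1}}-U\|_1<\theta^3/(4q_k^2)$, and write $b^k=b(q_k)$. If $\eta$ is small enough, then $n\ge1/\eta$ and $\|U_x-U\|_1\le\eta$ imply $n\ge4q_K$ and
$$\|x-b^{k+1}\|_{L^1(\mu)}\le\theta^3/(4q_k^2)\qquad(k<K).$$
Define
$$D_k=\{e:|x_e-b^k_e|>\theta\},\qquad R_k=\bigcup_{j>k}D_j,\qquad S_k=D_k\setminus R_k .$$
Markov's inequality gives $\mu(R_k)\le\theta/(4q_k^2)$. Thus $R_k$ occupies at most a $\theta$-fraction of each $\Gamma_{q_k}$-orbit.

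Let $x^k$ agree with $b^k$ on $S_k$ and with $x$ elsewhere. The sets $S_k$ are disjoint. Applying Lemma 3.1 at $x$, with $k$ uniformly random, gives
$$\frac1K\sum_k|\Phi(x^k)-\Phi(x)|\le\omega(\theta).$$

For fixed $k$, we have $|x^k_e-b^k_e|\le\theta$ outside $R_k$. A uniformly random $\pi\in\Gamma_{q_k}$ therefore satisfies $\mathbb E|(\pi x^k)_e-b^k_e|\le2\theta$ for every $e$. Since $\Phi(\pi x^k)=\Phi(x^k)$, Lemma 3.1 at $b^k$ gives $|\Phi(x^k)-\Phi(b^k)|\le\omega(2\theta)$. Hence
$$\Big|\Phi(x)-\frac1K\sum_k\Phi(b^k)\Big|\le2\omega(2/K).$$
The average does not depend on $x$, so the same bound holds for $y$. Choosing $K$ with $4\omega(2/K)\le\varepsilon$ completes the proof. ∎

### A.3 Proofs of Corollary 3.3 and Proposition 3.4

**Corollary 3.3.** Any two finite graph-signals have blow-ups of a common, arbitrarily large size. By Theorem 3.2, $\mathcal N(x)$ therefore has a limit $\overline{\mathcal N}(U)$ as $\|U_x-U\|_1\to0$. The $U_x$ are dense, so this defines the unique $L^1$-continuous extension.

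By continuity, $\overline{\mathcal N}$ is invariant under permutations of equal intervals. By the weak approximation theorem (Halmos, 1956), every measure preserving bijection $\varphi$ admits such permutations $\varphi_m$ with $\lambda(\varphi_m^{-1}S\,\triangle\,\varphi^{-1}S)\to0$ for all measurable $S$. Then $U^{\varphi_m}\to U^\varphi$ in $L^1$. Thus $\overline{\mathcal N}$ is invariant under every $\varphi$, and hence $\delta_1$-continuous. The last assertion follows from (1). ∎

**Proposition 3.4.** Let $a(x)=\max_{ij}\operatorname{dist}(x_{ij},\{0,1\})$, with $a=0$ on $\mathcal X_1$. Let $c(x)$ be the clique number of the graph with edges $\{ij:x_{ij}>1/2\}$. Then
$$\mathcal N(x)=(1-2a(x))(-1)^{c(x)}$$
is a model with $\mathcal N(K_n)=(-1)^n$.

If $x$ and $y$ give the same thresholded graph, then $|\mathcal N(x)-\mathcal N(y)|\le2\|x-y\|_\infty$. Otherwise, $\|x-y\|_\infty\ge(\tfrac12-a(x))+(\tfrac12-a(y))$, which gives the same bound. ∎

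## B Transferability of Smooth Models

### B.1 Proof of Theorem 4.1

We may assume $s=2+\alpha\le3$. Let $Q$ be the standard Gaussian quantile function. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals one on $[1,\infty)$. For $\gamma\in(0,1/2)$, set
$$g(w,z)=\begin{cases}0,&w<\gamma,\\ \chi\big((Q(w)-z)/\gamma^2\big),&\gamma\le w\le1-\gamma,\\ 1,&w>1-\gamma.\end{cases}$$
Its first three derivatives in $z$ are bounded in terms of $\gamma$ alone.

Condition on $X_1,\dots,X_n$, and put $w_{ij}=W(X_i,X_j)$. For $z\in\mathbb R^{\binom{[n]}2}$, let $\Psi(z)$ be the value of $\Phi$ at the edge weights $g(w_{ij},z_{ij})$ and signals $f(X_i)$. Let $Z^1,\dots,Z^d$ be independent vectors of independent uniform signs, indexed by pairs, and put $S=d^{-1/2}\sum_lZ^l$.

**Step 1: smoothing the edges.** Let $G=\mathbb G_n(U)$. Obtain $G'$ by setting edges with $w_e<\gamma$ to zero and edges with $w_e>1-\gamma$ to one. Given $G'$, each coordinate of $G$ differs from it with probability at most $\gamma$. Lemma 3.1 yields $|\mathbb E\Phi(G)-\mathbb E\Phi(G')|\le\omega(\gamma)$.

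Take $d$ so large that the distribution function of $S_e$ is uniformly within $\gamma^2/2$ of the Gaussian one. The Gaussian density is at most $1/2$. For $w\in[\gamma,1-\gamma]$, it follows that
$$\mathbb P(g(w,S_e)=1)\ge w-\gamma^2\ge(1-\gamma)w,$$
and likewise $\mathbb P(g(w,S_e)=0)\ge(1-\gamma)(1-w)$. The law of $g(w,S_e)$ is thus $(1-\gamma)\operatorname{Bernoulli}(w)+\gamma\nu_w$ for some probability measure $\nu_w$.

We can therefore generate the law of $(g(w_e,S_e))_e$ from $G'$ by independently resampling each edge with probability at most $\gamma$. A second conditional application of Lemma 3.1 gives
$$|\mathbb E\Phi(G)-\mathbb E\Psi(S)|\le2\omega(\gamma).\tag{3}$$

**Step 2: replacing the summands.** Let $u_1,\dots,u_n$ be independent and uniform in $\{\pm1\}^d$, and put $Y^l_{ij}=u_{il}u_{jl}$. Both $Y^l$ and $Z^l$ have mean zero, identity covariance and maximum norm at most one.

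The map $g$ acts entrywise. By the chain rule, $D^2\Psi$ is therefore bounded and $\alpha$-Hölder in the maximum norm, with a constant $C_\gamma$ independent of $n$ and $U$. Thus
$$\big|\Psi(z+h)-\Psi(z)-D\Psi(z)h-\tfrac12D^2\Psi(z)[h,h]\big|\le C_\gamma\|h\|_\infty^{2+\alpha}.$$
Replace $Z^l$ by $Y^l$, one index at a time, expanding around the normalized sum of the other terms. The linear and quadratic terms have equal expectations. Consequently,
$$\Big|\mathbb E\Psi(S)-\mathbb E\Psi\Big(d^{-1/2}\sum_lY^l\Big)\Big|\le2C_\gamma d^{-\alpha/2}.\tag{4}$$

Since $\sum_lY^l_{ij}=\langle u_i,u_j\rangle$, averaging the second expectation over the $X_i$ gives $\mathbb E\Phi(\mathbb H_n(U^\varepsilon))$. Choose first $\gamma$ and then $d$ so that the bounds in (3) and (4) sum to at most $\varepsilon$. ∎

### B.2 Proof of Theorem 4.2

Assume $s\le3$, and normalize so that $\|\mathcal N|_{\mathcal X_n}\|_s\le1$ for all $n$. Put $c_\varepsilon=\overline{\mathcal N}(U^\varepsilon)\in[-1,1]$. The norm $\|\cdot\|_s$ of $(\mathcal N-c_\varepsilon)^2$ is bounded by an absolute constant $C$. Theorem 4.1 and Corollary 3.3 give
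$$\limsup_n\mathbb E\big(\mathcal N(\mathbb G_n(U))-c_\varepsilon\big)^2\le C\varepsilon+\lim_n\mathbb E\big(\mathcal N(\mathbb H_n(U^\varepsilon))-c_\varepsilon\big)^2=C\varepsilon .$$
The triangle inequality in $L^2$ now yields $|c_\varepsilon-c_{\varepsilon'}|\le\sqrt{C\varepsilon}+\sqrt{C\varepsilon'}$. Hence $c_\varepsilon$ converges as $\varepsilon\to0$, and $\mathcal N(\mathbb G_n(U))$ converges in $L^2$ to the same constant. ∎

### B.3 Proof of Corollary 4.3

Choose $r>1$ bounding all outputs. The space of unlabeled graphon-signals with signals in $[-r,r]$ is compact in cut distance (Levie, 2023, Theorem 3.6). Convergence in this space is equivalent to convergence of $t((F,\mathbf d),\cdot)$ for all simple $F$ and all $\mathbf d$ (Herbst & Jegelka, 2025, Corollary 3.3). These densities therefore embed it as a closed subset of $\mathbb R^{\mathbb N}$.

As a function of the input, each density of the output graph-signal is an average of products of boundedly many smooth functions. It is thus an $s$-smooth model, and it converges in probability to a constant by Theorem 4.2. The vector of limits lies in the closed image of the embedding, which proves the claim. ∎

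### B.4 Proof of Theorem 4.4

Blow-ups preserve the nonzero eigenvalues of $B=A_x/n$, so $\mathcal N$ is a model. The function $h'$ is 4-Lipschitz, with $h'(0)=0$, and the gradient of $\operatorname{tr}h(B)$ is $h'(B)$. For symmetric $B,B'$ with orthonormal eigenpairs $(\lambda_j,a_j)$ and $(\lambda'_k,a'_k)$,
$$\|h'(B)-h'(B')\|_F^2=\sum_{j,k}\big(h'(\lambda_j)-h'(\lambda'_k)\big)^2\langle a_j,a'_k\rangle^2\le16\|B-B'\|_F^2 .$$
The Frobenius norm of $A_x/n$ is the $L^2$ norm of the step graphon and is at most one. This proves the smoothness assertion.

Now sample from $W\equiv1/2$. In probability, the largest adjacency eigenvalue is $(1/2+o(1))n$, and the others are $t_j\sqrt n$ with $\max_j|t_j|\le1+o(1)$ (Füredi & Komlós, 1981). By Wigner's theorem, the empirical law of the $t_j$ converges to the density $\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$. Since $h(t/\sqrt n)=n^{-1}\operatorname{Re}(|t|^{2+\mathrm i}n^{-\mathrm i/2})$, we obtain
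$$\mathcal N(\mathbb G_n)-h(1/2)-\operatorname{Re}\big(c\,n^{-\mathrm i/2}\big)\to0\quad\text{in probability},$$
where
$$c=\frac2\pi\int_{-1}^1|t|^{2+\mathrm i}\sqrt{1-t^2}\,dt=\frac2\pi\,\frac{\Gamma(\frac{3+\mathrm i}2)\,\Gamma(\frac32)}{\Gamma(3+\frac{\mathrm i}2)}\ne0 .$$
Every point of the unit circle is a limit point of $n^{-\mathrm i/2}$. Hence $\mathcal N$ is not transferable. ∎

## C Smoothness and Cut Distance

### C.1 Proof of Theorem 5.1

The model ignores signals. Encode $x\in\mathcal X_n$ by the matrix $A_{uw}=2x_{uw}-1$, with $A_{uu}=-1$. Equip $\mathbb R^q$ with the normalized inner product $\langle a,b\rangle=q^{-1}\sum_ja_jb_j$ and its norm $|\cdot|$. All constants below are independent of $n$ and $q$.

**Step 1: a rigid target.** For large $q$, there is a simple graph on $[q]$ whose sign matrix $H$, with rows $H_i$, has the following properties.

1. Its cut distance from $1/2$ is $o(1)$, and $|\langle H_i,H_j\rangle|\le1/4$ for $i\ne j$.
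2. Every map $\sigma:[q]\to[q]$ moves at most a fraction $q^{-1/3}+C\sqrt{e(\sigma)}$ of the points, where $e(\sigma)=q^{-2}\#\{(i,j):i\ne j,\ H_{\sigma(i)\sigma(j)}\ne H_{ij}\}$.

A uniformly random graph has the first property with high probability, by Hoeffding's inequality. For the second, suppose that $\sigma$ moves $m\ge q^{2/3}$ points. The graph with edges $\{i,\sigma(i)\}$, $i\ne\sigma(i)$, is 3-colorable. Hence some set $I$ of at least $m/3$ moved points satisfies $\sigma(I)\cap I=\varnothing$. The mismatch events for unordered pairs in $I$ are independent fair coins. At least a quarter of them occur, except with probability $\exp(-\Omega(q^{4/3}))$. A union bound over the $q^q$ maps proves the property.

For a labeling $c:[n]\to[q]$, define
$$\Delta(A,c)=\frac1{n^2}\sum_{u,w}|A_{uw}-H_{c(u)c(w)}|+\sum_j\Big|\frac{|c^{-1}(j)|}n-\frac1q\Big|,\qquad\Delta_q(A)=\min_c\Delta(A,c).$$
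If $\Delta(A,c)<\rho$ and $\Delta(A,c')<\rho$, with $\rho<1$, then
$$\tfrac1n\#\{u:c(u)\ne c'(u)\}\le q^{-1/3}+C\sqrt\rho .\tag{5}$$
To see this, independently choose a uniform node $u_i\in c^{-1}(i)$ and put $\sigma(i)=c'(u_i)$. Set $\sigma(i)=i$ for empty classes. Then $\mathbb E\,e(\sigma)\le3\rho$, and the left side of (5) exceeds the expected fraction of moved points by at most $\rho$. Property 2 and Jensen's inequality give (5).

**Step 2: smooth labels.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/16]$, vanishes exactly on $[1/4,\infty)$, and equals $\exp(-1/(1/4-t))$ just to the left of $1/4$. Then $|\psi^{(r)}|\le C_{r,\theta}\psi^{1-\theta}$ for all $r$ and $\theta\in(0,1)$. The functions $p_j(a)=\psi(|a-H_j|^2)$ have disjoint supports.

Fix also a smooth $M$ on $[0,\infty)$ with $M(m)\ge\max(m,1/4)$ and $M(m)=m$ for $m\ge1/2$. Put $\kappa(m)=(1-m)^2/(1+m^2)$. For $v\in(\mathbb R^q)^n$, normed by $\max_u|v_u|$, define
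$$m_j=\frac qn\sum_wp_j(v_w),\qquad a_{uj}=\frac qn\sum_wA_{uw}p_j(v_w),\qquad T(v,A)_{uj}=\frac{a_{uj}}{M(m_j)},$$
$$R(v,A)=\frac1{n^2}\sum_{u,w}\Big(A_{uw}-\sum_{i,j}p_i(v_u)p_j(v_w)H_{ij}\Big)^2+\frac1q\sum_j\kappa(m_j).$$
The entries of $T$ lie in $[-1,1]$. We claim that $T$ and $R$ have uniformly bounded derivatives of every order.

Put $\tau_j=\frac qn\#\{w:1/4<|v_w-H_j|<1/2\}$. These annuli are disjoint, so $q^{-1}\sum_j\tau_j\le1$. By Hölder's inequality, every $v$-derivative of $m_j$ or $a_{uj}$ of order between $1$ and $r$ is bounded by
$$C_{r,\theta}\,m_j^{1-\theta}\tau_j^\theta\le4C_{r,\theta}\,M(m_j)\,\tau_j^\theta .$$
Moreover, $|(1/M)^{(i)}|\le C_iM^{-1-i}$ and $|\kappa^{(i)}|\le C_iM^{-i}$. Taking $\theta=1/(2r)$, the product and chain rules bound the $r$th $v$-derivatives of $T_{uj}$ and $\kappa(m_j)$ by $C_r\sum_{i=1}^r\tau_j^{i/(2r)}$. This expression has bounded mean square over $j$.

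The inner sum in $R$ has at most one nonzero term locally, so its derivatives are bounded too. Finally, $T$ is linear and $R$ is quadratic in $A$, which gives the bounds for mixed derivatives and proves the claim. The case $r=1$ also gives
$$\|D_vT\|\le C\Big(\frac1q\sum_j\tau_j\Big)^{1/2}.\tag{6}$$

We will further use that, for every $v$,
$$\Delta_q(A)\le7\sqrt{R(v,A)}.\tag{7}$$
Indeed, let $c(u)$ be the index with $p_{c(u)}(v_u)>0$, chosen arbitrarily if none exists. Since $(1-m)_+^2\le2\kappa(m)$, the average of $(1-m_j)_+$ is at most $\sqrt{2R}$. The second term of $\Delta(A,c)$ is therefore at most $2\sqrt{2R}$. The average of $1-p_{c(u)}(v_u)$ is at most $\sqrt{2R}$, so the first term is at most $\sqrt R+2\sqrt{2R}$.

**Step 3: a canonical fixed point.** Fix a sufficiently small absolute constant $\rho>0$, and let $q$ be large. Call a pair $(c,B)$ *admissible* for $A$ if $\Delta(A,c)<\rho$, $|B|\le\sqrt\rho\,n$, and
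$$\frac1n\sum_w|A_{uw}-H_{c(u)c(w)}|<\sqrt\rho\qquad\text{for all }u\notin B .$$
Such a pair exists whenever $\Delta_q(A)<\rho$, by Markov's inequality. It remains admissible in a neighborhood of $A$.

Consider the closed convex set
$$\mathcal C(c,B)=\{v:|v_u-H_{c(u)}|\le1/4\text{ for all }u\notin B\}.$$
On this set, $q^{-1}\sum_j\tau_j\le|B|/n$. By (6), there is an absolute constant $b>0$ such that $\|D_vT\|\le1/2$ on $\mathcal C(c,B)$ for any $c$ and any $B$ with $|B|\le bn$.

Let $(c,B)$ be admissible and $v\in\mathcal C(c,B)$. Then $p_j(v_w)=\mathbf 1_{\{c(w)=j\}}$ for $w\notin B$. For $u\notin B$, it follows that
$$\frac1q\sum_j|a_{uj}-H_{c(u)j}|\le4\sqrt\rho,\qquad\frac1q\sum_j|m_j-1|\le3\sqrt\rho .$$
Since $M\ge1/4$ is Lipschitz with $M(1)=1$, and the entries of $T$ are bounded, we get $|T(v,A)_u-H_{c(u)}|^2\le C\sqrt\rho\le1/16$. Thus $T(\cdot,A)$ is a contraction of $\mathcal C(c,B)$ into itself and has a unique fixed point there.

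The fixed points for two admissible pairs $(c,B)$ and $(c',B')$ both lie in $\mathcal C(c,B\cup B'\cup\{c\ne c'\})$. By (5), the enlarged exceptional set has size at most $bn$. The map $T(\cdot,A)$ is therefore $1/2$-Lipschitz on this set, and the two fixed points coincide.

We obtain a well-defined, permutation equivariant map $v(A)$ on $\{\Delta_q<\rho\}$. Locally it is the fixed point of a uniform contraction. By the implicit function theorem it is smooth. Its derivatives are uniformly bounded, because $\|(I-D_vT)^{-1}\|\le2$.

**Step 4: a model recognizing $H$.** Fix a smooth $\phi$ with $\phi(0)=1$ that vanishes on $[(\rho/14)^2,\infty)$. Define $\mathcal N_q(A)=\phi(R(v(A),A))$ if $\Delta_q(A)<\rho$, and $\mathcal N_q(A)=0$ otherwise. By (7), its support lies in $\{\Delta_q\le\rho/2\}$. It is therefore smooth everywhere, with uniform bounds on each derivative. At $A=H$, the fixed point is $v_u=H_u$, so $\mathcal N_q(H)=1$.

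It remains to check blow-up invariance. If $\Delta_q(A)<\rho$, then admissible pairs and fixed points lift to every blow-up, and $R$ is preserved. Conversely, suppose that $\mathcal N_q$ is nonzero on a blow-up of $A$. The fixed point is constant on the copies of each node, since they have identical rows. It descends to $A$ with the same value of $R$. By (7), $\Delta_q(A)<\rho$, and the first case applies.

**Step 5: combining the scales.** The domains $\{\Delta_q<\rho\}$ and $\{\Delta_{q'}<\rho\}$ are disjoint for $q'\ge2q$. Otherwise, take admissible pairs $(c,B)$ and $(c',B')$ at the two scales, and consider two nodes outside $B\cup B'$. If their $c$-labels agree, their rows of $A$ have normalized $\ell^1$ distance at most $2\sqrt\rho$. If their $c'$-labels differ, this distance is at least $3/4-2\rho-2\sqrt\rho$, by property 1. So $c'$ takes at most $q$ values outside $B\cup B'$. This forces $1-2\sqrt\rho\le q/q'+\rho$, which is false for small $\rho$.

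Set $\mathcal N=\sum_{k\ge k_0}(-1)^k\mathcal N_{2^k}$ for a large $k_0$. The summands have disjoint supports, and only finitely many are nonzero on each $\mathcal X_n$. Hence $\mathcal N$ is $s$-smooth for every $s$. The target graph $G_k$ on $2^k$ nodes satisfies $\mathcal N(G_k)=(-1)^k$. Its graphon is $\{0,1\}$-valued, so its simple and weighted samples coincide. Corollary 3.3 gives $\widehat{\mathcal N}(U_{G_k})=(-1)^k$.

On simple graphs, multigraph densities equal simple graph densities, so they all converge along $(G_k)$. The same is true of their linear combinations and of uniform limits of these, which therefore exclude $\mathcal N$. Finally, $W\mapsto\mathbb E\,\mathcal N(\mathbb G_n(W,0))$ is a linear combination of simple graph densities. Uniform convergence in Theorem 4.2 would make $\widehat{\mathcal N}(\cdot,0)$ continuous in cut distance, a contradiction. ∎

### C.2 Proof of Proposition 5.2

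Let $P_j(x)$ be the $j$th Taylor coefficient of $z\mapsto\mathcal N(zx)$ at zero. Then $P_j$ is a model, and it is a homogeneous polynomial of degree $j$ on each $\mathcal X_n$.

For $n\ge2j$, the orbit sums of monomials form a basis of the invariant homogeneous polynomials of degree $j$. They are indexed by the pairs $(F,\mathbf d)$, up to isomorphism, that have $|E(F)|+\sum_id_i=j$ and no isolated node with $d_i=0$. The densities $t((F,\mathbf d),\cdot)$ are related to them by an invertible triangular transformation, so they also form a basis. Blow-up invariance shows that the coefficients of $P_j$ in this basis agree at sizes $n$ and $mn$. By passing to common blow-ups, $P_j$ is one fixed linear combination of densities at all sizes.

The derivative bounds extend $z\mapsto\mathcal N(zx)$ holomorphically to a bounded convex neighborhood $\Omega\subset\mathbb C$ of $[0,1]$. Both $\Omega$ and a bound on the extension can be chosen independently of $x$ and $n$. Let $\zeta$ map the unit disc conformally onto $\Omega$, with $\zeta(0)=0$. By Cauchy's estimates, the Taylor series of $z\mapsto\mathcal N(\zeta(z)x)$ converges at $\zeta^{-1}(1)$ to $\mathcal N(x)$, uniformly in $x$ and $n$. Its partial sums are fixed linear combinations of the $P_j(x)$. Taking real parts completes the proof. ∎
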